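# Sparse Solutions, Valid Inequalities, and Approximation Schemes for Quantile Minimization with Nonnegative Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of quantiles of linear functions whose random coefficients are nonnegative but may be arbitrarily dependent and arbitrarily large. Let $r>1$, $0<\delta<\tau<1$, and $N=\lceil\exp(\frac{\tau}{\delta}\ln\frac{r}{r-1})\rceil$. We prove that a homogeneous linear inequality that is valid for the $(\tau-\delta)$-quantile on all nonnegative vectors with at most $N$ nonzero entries is valid, up to the factor $r$, for the $\tau$-quantile on the whole nonnegative orthant. For fixed $r$ and $\delta$, this yields a polynomial-size linear relaxation that implies, up to the factor $r$, every inequality that is valid for the $(\tau-\delta)$-quantile on the orthant. We also obtain polynomial-time approximation schemes in which the level is lowered by $\delta$. They apply to a fixed number of quantiles, over the simplex and over mixed-integer covering sets with a fixed number of constraints and no upper bounds. The running time is doubly exponential in $1/\delta$. For one quantile over the simplex, even the constant $\tau\ln\frac r{r-1}$ in the top exponent is optimal under the Exponential Time Hypothesis. If the number of quantiles is part of the input, the best factor over the simplex is $\tau/\delta$ unless P = NP.

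*Key words and phrases.* Quantile Minimization, Value-at-Risk, Valid Inequalities, Approximation Schemes, Random Walks.

## 1. Introduction

Planning and investment models often measure risk by a quantile of the cost, also called the Value at Risk. A quantile ignores the size of the worst outcomes. This makes it nonconvex, and optimizing it over finitely many scenarios is strongly NP-hard [4].

Cattaruzza et al. [5] develop solution techniques for mixed-integer quantile minimization and apply them to maintenance planning and portfolio optimization. Their valid inequalities, which generalize an idea from [13], have the form $q\ge a^\top x$, where $q$ models the quantile and $x\ge0$. These inequalities close much of the optimality gap, but large gaps remain on many instances. Two questions follow. Can one compute all valid inequalities of this form, at least approximately? And how close to optimal can a polynomial-time method get?

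The known general guarantees lose a substantial factor. For covering constraints with a fixed risk level, the ratio in [9] grows with the number of scenarios that may be violated. Allowing a slightly larger risk leads to bicriteria algorithms [16, 20], in which the factor deteriorates as the additional risk tends to zero. For our problem, the simplest inequality of [5] gives the factor $\tau/\delta$ over the simplex if the level $\tau$ is lowered by $\delta$; see Proposition 2. On the polyhedral side, separation over the closure of all quantile cuts is NP-hard [19].

Factors close to one are known for bounded data. They rest on the sampling argument of Althöfer [1] and Lipton and Young [11], which replaces a convex combination by the average of a few randomly drawn vertices. The closest work to ours is that of Cheng et al. [6], who derive additive approximation schemes from this argument for functions that tolerate errors in a few coordinates. For a multiplicative guarantee, however, the sample size grows with the ratio of the largest cost to the optimal value.

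We show that boundedness is not needed if the costs are nonnegative. No fixed sample size suffices, so we draw the sample size at random as well. A classical identity for random walks shows that each scenario can spoil only a limited share of the sample sizes. As far as we know, this gives the first approximation schemes for quantile minimization with unbounded and dependent costs. Our results for nonnegative costs are as follows.

- For fixed $r>1$ and $\delta>0$, a polynomial-size linear program gives a convex lower bound on the $\tau$-quantile. This bound is at least $1/r$ times the convex envelope of the $(\tau-\delta)$-quantile on the nonnegative orthant (Theorem 2).
- A fixed number of quantiles can be minimized within any factor $r>1$ in polynomial time if the level is lowered by any fixed $\delta>0$. This holds over polytopes in the orthant that are given by their vertices (Theorem 3). It also holds over mixed-integer covering sets with a fixed number of constraints and no upper bounds (Theorem 4).
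- For one quantile over the simplex, the degree of the polynomial is $\exp((1+o(1))\frac\tau\delta\ln\frac r{r-1})$ as $\delta\to0$. This is optimal under the Exponential Time Hypothesis (ETH) [8]. Unless P = NP, there is no such scheme for a vanishing slack of order $1/\ln n$, for an unbounded number of quantiles, or under assignment constraints (Theorem 5).

These are complexity results. For small $\delta$, the algorithms are not practical.

Section 2 fixes the problem, and Section 3 proves the sampling theorem. We derive the valid inequalities in Section 4 and the approximation schemes in Section 5. Section 6 contains the lower bounds, and Section 7 lists open questions.

## 2. Problem Statement

For each period $t\in\{1,\dots,T\}$, we are given a finite scenario set $\mathcal S_t$ with probabilities $p_t^s>0$ and cost vectors $c_t^s\in\mathbb R^n_+$. All input data are rational. We write $c_t$ for the random cost vector and set $m=\sum_t|\mathcal S_t|$. For $\sigma\in(0,1)$ and $x\ge0$, let

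$$Q_t^\sigma(x)=\min\{q:\ \mathbb P(c_t^\top x\le q)\ge\sigma\},\qquad F^\sigma(x)=\ell^\top x+\sum_{t=1}^T Q_t^\sigma(x).$$

Each $Q_t^\sigma$ is positively homogeneous and nondecreasing in $x$ and in $\sigma$. We drop the index $t$ if $T=1$. The problem is

$$\min\{F^\tau(x):\ x\in X\},\qquad X\subseteq\mathbb R_+^n. \tag{1}$$

If $\ell$ is a nonnegative multiple of $\sum_t\mathbb E[c_t]$, this is the mean–quantile model of [5].

Throughout, $0<\delta<\tau<1$ and $r>1$. For $\ell\ge0$, a point $y\in X$ is an *$(r,\delta)$-approximation* if

$$F^{\tau-\delta}(y)\le r\min_{x\in X}F^\tau(x).$$

We denote the standard simplex by $\Delta_n$ and call a vector *$N$-sparse* if it has at most $N$ nonzero entries. We further set

$$\kappa(r)=\ln\frac r{r-1},\qquad H_N=\sum_{j=1}^N\frac1j>\ln N.$$

For comparison, we recall the inequalities of [5, Proposition 2]. For one period and $\bar{\mathcal S}\subseteq\mathcal S$ with $p(\bar{\mathcal S})<\tau$, they state that

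$$(\tau-p(\bar{\mathcal S}))\,Q^\tau(x)\ge\sum_{i=1}^n b_i(\bar{\mathcal S})\,x_i. \tag{2}$$

Here, $b_i(\bar{\mathcal S})$ is the minimum of $\sum_{s\notin\bar{\mathcal S}}c_i^sw^s$ subject to $0\le w^s\le p^s$ and $\sum_{s\notin\bar{\mathcal S}}w^s=\tau-p(\bar{\mathcal S})$.

## 3. Sparse Approximation in Probability

We use three classical facts.

- **Sparre Andersen–Spitzer identity** ([15], [7, Section XII.7]). Every random walk $(W_j)_{j\ge1}$ with i.i.d. increments satisfies
$$\sum_{j\ge1}\frac{\mathbb P(W_j>0)}{j}=-\ln\mathbb P(W_j\le0\text{ for all }j).$$
- **Maximal inequality.** The running averages of i.i.d. nonnegative variables with mean $1$ form a reversed martingale. By Doob's inequality, they ever exceed $r$ with probability at most $1/r$.
- **Ballot theorem** [17]. If $Z_1,Z_2,\dots$ are i.i.d. nonnegative integers with mean $\mu<1$, then $\mathbb P(Z_1+\dots+Z_j\ge j\text{ for some }j\ge1)=\mu$.

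**Lemma 1.** *Let $Y_1,Y_2,\dots$ be i.i.d. and nonnegative with mean $1$, and let $\bar Y_j=(Y_1+\dots+Y_j)/j$. Then*

$$\sum_{j\ge1}\frac{\mathbb P(\bar Y_j>r)}j\le\kappa(r).$$

*If $\mathbb P(Y_1>0)\le1/K$, then this sum is at least $-\ln(1-1/r+1/K)$.*

*Proof.* Let $\pi=\mathbb P(\bar Y_j>r\text{ for some }j)$. The identity, applied to the increments $Y_j-r$, shows that the sum equals $-\ln(1-\pi)$. The maximal inequality gives $\pi\le1/r$, which proves the upper bound.

For the lower bound, take $r'>r$ and $Z_j=\lfloor Y_j/r'\rfloor$. The mean of $Z_j$ lies in $[1/r'-1/K,\,1/r']$. Since $Z_1+\dots+Z_j\ge j$ implies $\bar Y_j>r$, the ballot theorem gives $\pi\ge1/r'-1/K$. Now let $r'\downarrow r$. □

The lower bound in Lemma 1 allows us to build scenario sets that penalize every sparse vector.

**Definition 1.** A *$(k,K,r,\gamma)$-test* is a finitely supported random vector $\xi\in\mathbb R_+^k$ such that $\sum_g\xi_g=k$ always holds and $\mathbb P(\xi^\top w>r)\ge\gamma$ for every $w\in\Delta_k$ with at most $k/K$ nonzero entries.

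**Lemma 2.** *Let $k\ge K\ge2$ be integers.*

*(a) Let $J=\lceil Kk/(r-1)^2\rceil$ and $\kappa_K(r)=-\ln(1-1/r+1/K)-1/K$. There is a $(k,K,r,\kappa_K(r)/H_J)$-test.*

*(b) If $k$ is a power of two and $K\ge2r$, there is a $(k,K,r,1/(4r\log_2k))$-test with fewer than $2k$ outcomes.*

*Proof.* (a) Draw $j\in\{1,\dots,J\}$ with probability $1/(jH_J)$. Then draw $g_1,\dots,g_j$ independently and uniformly from $\{1,\dots,k\}$, and set $\xi=\frac kj(e_{g_1}+\dots+e_{g_j})$.

For $w$ as in Definition 1, we have $\xi^\top w=\bar Y_j$ with $Y_i=kw_{g_i}$. These variables have mean $1$ and variance at most $k$, and they are positive with probability at most $1/K$. Chebyshev's inequality gives

$$\sum_{j>J}\frac{\mathbb P(\bar Y_j>r)}j\le\sum_{j>J}\frac{k}{(r-1)^2j^2}\le\frac1K.$$

The claim now follows from Lemma 1.

(b) Draw $h\in\{1,\dots,\log_2k\}$ uniformly, and then draw uniformly one of the $2^h$ dyadic intervals $I$ of length $k/2^h$. Set $\xi=\frac k{|I|}\mathbf 1_I$.

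We use the Calderón–Zygmund stopping argument. Call $kw(I)/|I|$ the density of $I$, and consider the maximal dyadic intervals of density greater than $r$. They are disjoint. Each has density at most $2r$, because its parent has density at most $r$. The indices outside these intervals have weight at most $r/k$ each, hence at most $r/K\le1/2$ in total. Thus, the maximal intervals have total length at least $k/(4r)$. Each interval $I$ is drawn with probability $|I|/(k\log_2k)$, which proves the claim. □

**Theorem 1.** *Let $c$ be any random vector in $\mathbb R_+^n$, let $x\in\Delta_n$, and let $N\ge1$. There is an $N$-sparse $y\in\Delta_n$ with*

$$\mathbb P(c^\top y>r\,c^\top x)\le\frac{\kappa(r)}{H_N}. \tag{3}$$

*For every fixed $r$, this bound is optimal up to a factor $1+o(1)$ as $N\to\infty$.*

*Proof.* Draw $j\in\{1,\dots,N\}$ with probability $1/(jH_N)$. Draw indices $i_1,\dots,i_j$ independently from the distribution $x$, and set $y=(e_{i_1}+\dots+e_{i_j})/j$.

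Fix a realization of $c$. If $c^\top x=0$, then $c^\top y=0$ almost surely. Otherwise, the variables $Y_h=c_{i_h}/c^\top x$ are i.i.d. and nonnegative with mean $1$. By Lemma 1, the event $c^\top y>r\,c^\top x$ has probability at most $\kappa(r)/H_N$ over the choice of $y$. Averaging over $c$ shows that some outcome $y$ satisfies (3).

For optimality, let $K=\lceil\ln N\rceil$ and $n=k=NK$. Let $c$ be the test of Lemma 2(a), and let $x$ be uniform, so that $c^\top x=1$. For every $N$-sparse $y\in\Delta_n$, the probability in (3) is at least $\kappa_K(r)/H_J=(1-o(1))\kappa(r)/\ln N$. □

## 4. Valid Inequalities

In this section, we set

$$N=\left\lceil\exp\left(\frac{T\tau\kappa(r)}{\delta}\right)\right\rceil. \tag{4}$$

The next proposition shows that validity only has to be checked on $N$-sparse vectors.

**Proposition 1.** *Let $a\in\mathbb R^n$ satisfy $a^\top v\le\sum_tQ_t^{\tau-\delta}(v)$ for all $N$-sparse $v\ge0$. Then*

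$$a^\top x\le r\sum_tQ_t^\tau(x)\quad\text{for all }x\ge0.$$

*Proof.* Setting $x_i=0$ whenever $a_i\le0$ does not decrease the left-hand side and does not increase the right-hand side. We can thus restrict ourselves to the coordinates with $a_i>0$ and assume that $A:=a^\top x>0$.

Let $G_t$ be the event $c_t^\top x\le Q_t^\tau(x)$, which has probability at least $\tau$. Draw $t$ uniformly, and then draw $c$ from the law of $c_t$ conditioned on $G_t$. Apply Theorem 1 to the random vector $(Ac_i/a_i)_i$ and to the point $(a_ix_i/A)_i$ of the simplex. Let $y$ be the resulting vector, and set $v_i=Ay_i/a_i$. Then $v$ is $N$-sparse, $a^\top v=A$, and for every $t$,

$$\mathbb P(c_t^\top v>r\,c_t^\top x\mid G_t)\le\frac{T\kappa(r)}{H_N}\le\frac\delta\tau.$$

Hence, $c_t^\top v\le rQ_t^\tau(x)$ holds with probability at least $\tau(1-\delta/\tau)=\tau-\delta$. This means that $Q_t^{\tau-\delta}(v)\le rQ_t^\tau(x)$. Consequently, $a^\top x=a^\top v\le r\sum_tQ_t^\tau(x)$. □

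**Lemma 3.** *There is a set $\mathcal V\subseteq\Delta_n$ of $(nm)^{O(N)}$ vectors with the following properties. Its elements are $N$-sparse, and it contains the unit vectors. Every $N$-sparse $x\ge0$ can be written as $x=\sum_{v\in\mathcal V}\lambda_vv$ with $\lambda\ge0$ and*

$$Q_t^\sigma(x)=\sum_{v\in\mathcal V}\lambda_vQ_t^\sigma(v)\quad\text{for all }t\text{ and }\sigma.$$

*The set can be computed in time $(\text{input size})^{O(N)}$.*

*Proof.* Fix a set $I$ of at most $N$ coordinates. The hyperplanes $(c_t^s-c_t^{s'})^\top x=0$ cut $\mathbb R_+^I$ into pointed cones. On each cone, the scenarios of every period keep a fixed weak order, so all quantiles are linear there. It therefore suffices that $\mathcal V$ contains the normalized extreme rays of all these cones.

An extreme ray with support $I'$ is determined by $I'$ and by $|I'|-1$ of the hyperplanes. We enumerate these choices and keep every unique solution that lies in $\Delta_n$. □

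Now let $T=1$. The convex envelope of $Q^\sigma$ on the orthant is

$$\check Q^\sigma(x)=\sup\{a^\top x:\ a^\top v\le Q^\sigma(v)\text{ for all }v\ge0\}.$$

It is the best bound that can be derived from inequalities valid for $\{(x,q):x\ge0,\ q\ge Q^\sigma(x)\}$. In particular, $\check Q^\tau$ dominates all inequalities (2). We approximate the envelope by

$$\Lambda(x)=\min\Big\{\sum_{v\in\mathcal V}\lambda_vQ^{\tau-\delta}(v):\ \sum_{v\in\mathcal V}\lambda_vv=x,\ \lambda\ge0\Big\}. \tag{5}$$

**Theorem 2.** *For one period with nonnegative costs and $N$ as in (4), the linear program (5) has size $(nm)^{O(N)}$ and satisfies*

$$\frac1r\,\check Q^{\tau-\delta}(x)\le\frac1r\,\Lambda(x)\le\check Q^\tau(x)\le Q^\tau(x)\quad\text{for all }x\ge0.$$

*Proof.* The program is feasible and bounded. By duality and Lemma 3,

$$\Lambda(x)=\max\{a^\top x:\ a^\top v\le Q^{\tau-\delta}(v)\text{ for all $N$-sparse }v\ge0\}. \tag{6}$$

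Every vector $a$ that appears in the definition of $\check Q^{\tau-\delta}$ is feasible in (6). Conversely, if $a$ is feasible in (6), then $a/r$ appears in the definition of $\check Q^\tau$ by Proposition 1. □

Because of the lower level, the inequality $rq\ge\Lambda(x)$ need not dominate (2), and both can be used together. It can, however, be stronger than the entire family (2) by a factor of order $1/\delta$.

**Example 1.** Let $\tau=1/2$ and $\rho=3\delta\le1/8$. With probability $\rho$, all costs equal $1$. Otherwise, they are independent fair bits. By symmetry,

$$\mathbb P\Big(c^\top x<\tfrac12\sum_ix_i\Big)\le\frac{1-\rho}2<\tau-\delta.$$

Thus, $\Lambda(x)\ge\frac12\sum_ix_i$, and Theorem 2 gives $q\ge1/(2r)$ on the simplex.

Now consider (2) with $\omega=\tau-p(\bar{\mathcal S})\in(0,1/2]$. Let $U$ be the complement of $\bar{\mathcal S}$. Let $\varphi_i$ be the expectation of $\mathbf 1_U\cdot(2c_i-1)$ under the fair bits. Bessel's inequality gives $\sum_i\varphi_i^2\le1$, and

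$$b_i(\bar{\mathcal S})=\Big(\mathbb P(U\cap\{c_i=1\})-\tfrac12\Big)_+\le\Big(\frac\omega2-\frac14+\frac\rho2+\frac{|\varphi_i|}2\Big)_+.$$

If $\omega\ge1/4$, then $b_i/\omega\le\rho+2|\varphi_i|$. If $\omega<1/4$, then $b_i=0$ unless $|\varphi_i|>1/8$, and $b_i/\omega\le1$ always holds. In both cases, $b_i/\omega\le\rho+8|\varphi_i|$. Hence, the uniform vector $x$ together with $q=3\delta+8/\sqrt n$ satisfies all inequalities (2).

Sparsity also limits the number of scenarios that are needed. The usual sample sizes for continuous decisions are linear in $n$ [12]. Here, a number logarithmic in $n$ suffices.

**Corollary 1.** *Let $T=1$, $3\delta<\tau$, and $\beta\in(0,1)$, and let $c$ have any distribution on $\mathbb R_+^n$. Draw $C(N\ln(2n)+\ln(1/\beta))/\delta^2$ independent scenarios, where $C$ is a sufficiently large absolute constant. Let $\hat\Lambda$ be the function (5) for this sample, with the level $\tau-2\delta$ in place of $\tau-\delta$. With probability at least $1-\beta$, we have $\check Q^{\tau-3\delta}\le\hat\Lambda\le r\check Q^\tau$.*

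*Proof.* The halfspaces $\{c:c^\top v\le q\}$ with $N$-sparse $v$ form at most $n^N$ classes of VC dimension at most $N+1$. By uniform convergence [18] and a union bound, all their probabilities are estimated within $\delta$, with probability at least $1-\beta$.

In that event, the empirical $(\tau-2\delta)$-quantile of every $N$-sparse $v\ge0$ lies between $Q^{\tau-3\delta}(v)$ and $Q^{\tau-\delta}(v)$. The claim follows from (6) and Proposition 1, whose proof does not use that the distribution is finite. □

### 4.1. Application to the Maintenance Planning Problem

If the intervention costs are nonnegative, Theorem 2 can be applied to each period separately. The constraints $rq_t\ge\Lambda_t(x)$ are valid for the model in [5] for any number of periods and any side constraints. For fixed $r$ and $\delta$, they have polynomial size.

These constraints use only $x\ge0$ and do not exploit integrality. They provide dual bounds only. Theorem 5(d) shows that a general primal guarantee is impossible under assignment constraints unless P = NP.

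## 5. Approximation Schemes

**Theorem 3.** *Let $X\subseteq\mathbb R_+^n$ be a polytope given by its vertices, let $\ell\in\mathbb Q^n$, and let $N$ be as in (4). In time $(\text{input size})^{O(N)}$, one can compute $y\in X$ with*

$$F^{\tau-\delta}(y)\le\min_{x\in X}\Big\{\ell^\top x+r\sum_tQ_t^\tau(x)\Big\}.$$

*If $\ell\ge0$, then $y$ is an $(r,\delta)$-approximation.*

*Proof.* Using the weights of the vertices as variables preserves the nonnegativity of the costs. We can thus assume that $X=\Delta_n$.

Let $y$ minimize $F^{\tau-\delta}$ over $\mathcal V$, and let $\nu$ be its value. By Lemma 3, $y$ is also optimal among all $N$-sparse points of $\Delta_n$. By homogeneity, $a=\nu\mathbf 1-\ell$ satisfies the assumption of Proposition 1. Hence, $\nu-\ell^\top x\le r\sum_tQ_t^\tau(x)$ for all $x\in\Delta_n$. □

To handle integer variables, we combine Theorem 1 with a standard device from knapsack problems. We freeze the few expensive variables and round the others.

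**Theorem 4.** *Fix $T$, $d$, $\tau$, $\delta$, and $\varepsilon>0$. Let $\ell\ge0$, and let*

$$X=\{x\in\mathbb R_+^n:\ Ax\ge b,\ x_i\in\mathbb Z\text{ for }i\in I\}$$

*be nonempty, where $A\in\mathbb Q_+^{d\times n}$. Then a $(1+\varepsilon,\delta)$-approximation can be computed in polynomial time.*

*Proof.* Set $r=1+\varepsilon/2$, choose $N$ with $H_N\ge2T\tau\kappa(r)/\delta$, and let

$$\theta=\frac{\varepsilon\delta}{4(d+1)N},\qquad N'=\left\lceil\frac{T+1}\theta\right\rceil+(d+1)N.$$

We first show that for every $x\in X$ there is an $N'$-sparse $y\in X$ with $F^{\tau-\delta}(y)\le(1+\varepsilon)F^\tau(x)$.

Let $q_t=Q_t^\tau(x)$, and let $G_t$ be the event $c_t^\top x\le q_t$. For $i$ in the support of $x$, define the load

$$\mu_i=\frac{\ell_i}{\ell^\top x}+\sum_t\frac{\mathbb E[c_{t,i}\mid G_t]}{q_t}.$$

A term with zero denominator has zero numerator and is omitted. We have $\sum_i\mu_ix_i\le T+1$. Write $x=x'+x''$, where $x'$ consists of the integer variables with load at least $\theta$. Then $x'$ has at most $(T+1)/\theta$ nonzero entries.

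Consider the polyhedron

$$P=\{u\ge0:\ \operatorname{supp}u\subseteq\operatorname{supp}x'',\ Au=Ax'',\ \ell^\top u=\ell^\top x''\}.$$

Its vertices $u^j$ are $(d+1)$-sparse, and its rays are nonnegative. Thus, $x''\ge\sum_jz_ju^j$ for some convex weights $z$. Draw $c$ as in the proof of Proposition 1, and apply Theorem 1 to $(c^\top u^j)_j$ and $z$. This gives a $(d+1)N$-sparse $u\in P$ with

$$\mathbb P(c_t^\top u>r\,c_t^\top x''\mid G_t)\le\frac\delta{2\tau}\quad\text{for all }t.$$

Round the integer coordinates of $u$ up, obtaining $u+h$, and set $y=x'+u+h$. Then $y\in X$, and $y$ is $N'$-sparse.

Only variables with load below $\theta$ are rounded, so $\sum_i\mu_ih_i\le\varepsilon\delta/4$. In particular, $\ell^\top y\le(1+\varepsilon)\ell^\top x$. Markov's inequality also gives

$$\mathbb P(c_t^\top h>\varepsilon q_t/2\mid G_t)\le\frac\delta2\le\frac\delta{2\tau}.$$

Hence, $c_t^\top y\le(1+\varepsilon)q_t$ holds with probability at least $\tau(1-\delta/\tau)=\tau-\delta$, which proves the claim.

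It remains to minimize $F^{\tau-\delta}$ over the $N'$-sparse points of $X$. We enumerate the supports and, for each support, the cones from the proof of Lemma 3. Since $N'$ is fixed, this takes polynomial time. On each cone, we obtain a mixed-integer linear problem with at most $N'$ variables, which Lenstra's algorithm [10] solves in polynomial time. □

If $T$ is not fixed, the inequalities of [5] still give a constant factor.

**Proposition 2.** *For $X=\Delta_n$, $\ell\ge0$, and arbitrary $T$, a $(\tau/\delta,\delta)$-approximation can be computed in polynomial time.*

*Proof.* Let $b_{t,i}$ be the coefficient $b_i(\emptyset)$ of period $t$. Choose $i$ that minimizes $\ell_i+\sum_tb_{t,i}/\tau$. By (2), this minimum is a lower bound for (1).

Among the lowest values of $c_{t,i}$ with total probability $\tau$, a probability mass of at least $\delta$ has value at least $Q_t^{\tau-\delta}(e_i)$. Thus, $b_{t,i}\ge\delta Q_t^{\tau-\delta}(e_i)$, and $e_i$ is the required point. □

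### 5.1. Application to the Portfolio Optimization Problem

The feasible set of the portfolio model in [5] is a simplex intersected with one halfspace, so it has $O(n^2)$ vertices. Let $R$ be the random return vector, let $\bar R$ be an upper bound on its entries, and set $c=\bar R\mathbf 1-R\ge0$. Theorem 3 then applies to any convex combination of the expected loss and the $\tau$-quantile of the loss.

With the level lowered by $\delta$, the additive error is at most $(r-1)Q^\tau(x^*)$, where $x^*$ is an optimal portfolio. Neither this bound nor the degree of the running time depends on the size of the worst losses.

## 6. Lower Bounds

**Theorem 5.** *Let $\ell=0$, and fix rational numbers $\tau\in(0,1)$ and $r>1$.*

*(a) Let $T=1$, $X=\Delta_n$, and $\eta_0\in(0,1)$. Under ETH, no algorithm that receives $\delta$ as part of its input computes an $(r,\delta)$-approximation in time*

$$f(\delta)\cdot(\text{input size})^{\exp((1-\eta_0)\tau\kappa(r)/\delta)}$$

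*for a computable function $f$.*

*(b) Let $T=1$ and $X=\Delta_n$. There is a constant $\gamma_0>0$ such that computing an $(r,\gamma_0/\ln n)$-approximation is NP-hard.*

*(c) Let $X=\Delta_n$, and let $T$ be part of the input. For every fixed rational $\delta\in(0,\tau)$ with $r<\tau/\delta$, computing an $(r,\delta)$-approximation is NP-hard.*

*(d) Let $T=1$, and let $X$ consist of the binary vectors that select exactly one variable from each class of a given partition. For every fixed rational $\delta\in(0,\tau)$, computing an $(r,\delta)$-approximation is NP-hard. The same holds for the convex hull of $X$.*

We reduce from binary constraint satisfaction problems (2-CSPs). An instance has $k$ constraints, each on two distinct variables over an alphabet $\Sigma$. Its value is the largest fraction of constraints that an assignment satisfies. For every $\varepsilon>0$, the following is known about distinguishing value $1$ from value at most $\varepsilon$.

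- The problem is NP-hard for some fixed alphabet [2, 14].
- Under ETH, it cannot be solved in time $g(k)|\Sigma|^{O(k^{1-\eta})}$ for any $\eta>0$ and any computable $g$. This follows from Bafna, Karthik C. S., and Minzer [3], who exclude the exponent $k/\operatorname{polylog}k$.

We introduce one *column*, that is, one coordinate of $x$, for each pair of a constraint and a satisfying assignment of its two variables. The columns of one constraint form a *group*. We can assume that no group is empty, so $k\le n\le k|\Sigma|^2$. The next lemma is a hashed version of the usual list-decoding argument for these problems.

**Lemma 4.** *Let $K\ge1$, let $L\ge2$ be a power of two, and let $\varepsilon=1/(2KL^2)$. In time polynomial in $k$, $|\Sigma|$, and $L$, one can construct a random vector $z\in\{0,1\}^n$ with the following properties.*

*(i) If the 2-CSP has value $1$, then there is $\bar x\in\Delta_n$ that puts weight $1/k$ on one column of each group and satisfies $\mathbb P(z^\top\bar x>0)\le1/L$.*

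*(ii) If the value is at most $\varepsilon$ and a set $C$ of columns meets at least $k/K$ groups, then $\mathbb P(z_i=1\text{ for some }i\in C)\ge1/(8K)$.*

*Proof.* Draw a constraint uniformly, and then draw uniformly one of its two variables $u$. Independently, draw $h:\Sigma\to\{1,\dots,L\}$ from a polynomial-size family with uniform and pairwise independent values. Set $z_i=1$ if and only if column $i$ assigns to $u$ a label $a$ with $h(a)=1$.

For (i), take the columns of a satisfying assignment. They give only one label to $u$.

For (ii), let the list of a variable consist of the labels assigned to it by columns in $C$. Call the variable *heavy* if its list has at least $L$ labels. Choose a random label from each nonempty list. Every constraint whose group meets $C$ and that has no heavy variable is then satisfied with probability at least $1/L^2$. Hence, there are at most $\varepsilon L^2k=k/(2K)$ such constraints.

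At least $k/(2K)$ constraints therefore have a heavy variable, so $u$ is heavy with probability at least $1/(4K)$. For heavy $u$, Bonferroni's inequality shows that one of $L$ fixed labels from its list is mapped to $1$ with probability at least $1-\binom L2/L^2\ge1/2$. □

*Proof of Theorem 5.* Given $\theta\in(0,1)$ and $x\in\Delta_n$, call column $i$ *significant* if $x_i\ge\theta/n$. The significant columns have total weight at least $1-\theta$. We set $M=2rn/\theta$, so that $Mx_i>r$ for every significant column.

**A common construction for (a) and (b).** Fix rational numbers $\eta\in(0,1)$ and $r_1>r$, and an integer $K\ge2$. Let $\theta=1-r/r_1$, let $L\ge64K/\eta$ be a power of two, and take $\varepsilon$ and $z$ from Lemma 4.

Suppose that $\xi$ is a $(k,K,r_1,\gamma)$-test with $0<\gamma\le\min\{\eta/(32K),\,1-\tau\}$. Set

$$\beta=16K\tau\gamma,\qquad\delta=(1-\eta)\tau\gamma.$$

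Then $\beta\le\eta\tau/2$ and $\beta/L\le\eta\tau\gamma/4$. We use three kinds of scenarios.

1. With probability $\tau-\beta(1-1/L)$, draw $\xi$ and give cost $\xi_g$ to every column of group $g$.
2. With probability $\beta$, draw $z$ and use the cost vector $Mz$.
3. With the remaining probability $1-\tau-\beta/L$, give cost $M$ to every column.

Suppose that the 2-CSP has value $1$. Then $\bar x$ has cost $1$ in all scenarios of the first kind. It has cost $0$ in scenarios of the second kind with total probability at least $\beta(1-1/L)$. Thus, $Q^\tau(\bar x)\le1$.

Suppose now that the value is at most $\varepsilon$, and let $x\in\Delta_n$. There are two cases.

- The significant columns meet at least $k/K$ groups. By Lemma 4(ii), the cost exceeds $r$ in scenarios of the second kind with total probability at least $\beta/(8K)=2\tau\gamma$.
- They meet fewer groups. Let $w\in\Delta_k$ be their normalized group weights. In a scenario of the first kind, the cost is at least $(1-\theta)\xi^\top w$. It therefore exceeds $r$ in such scenarios with total probability at least $(\tau-\beta)\gamma\ge(1-\eta/2)\tau\gamma$.

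Both probabilities are greater than $\delta+\beta/L$, which is at most $(1-3\eta/4)\tau\gamma$. Adding the third kind gives $\mathbb P(c^\top x>r)>1-\tau+\delta$, that is, $Q^{\tau-\delta}(x)>r$.

Consequently, an $(r,\delta)$-approximation $y$ satisfies $Q^{\tau-\delta}(y)\le r$ if the value is $1$, and it violates this inequality if the value is at most $\varepsilon$.

**(a)** Choose $\eta$ with $(1-\eta)^2>1-\eta_0$. Choose $r_1$ and $K$ with $\kappa_K(r_1)>(1-\eta)\kappa(r)$, and use the test of Lemma 2(a). Since $H_J=\ln k+O(1)$, for all large $k$ there is a rational $\gamma$ with

$$\frac{(1-\eta)\kappa(r)}{\ln k}\le\gamma\le\frac{\kappa_K(r_1)}{H_J},$$

and $\gamma$ is small enough for the construction. Instances with bounded $k$ are solved by enumeration.

The constructed instance has size $g(k)|\Sigma|^{O(1)}$ for a computable $g$. The number $\delta$ depends only on $k$, and

$$\exp\left(\frac{(1-\eta_0)\tau\kappa(r)}\delta\right)\le k^{(1-\eta_0)/(1-\eta)^2}.$$

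The exponent of $k$ is a constant smaller than $1$. An algorithm as in (a) would thus contradict [3].

**(b)** Take $\eta=1/2$, $r_1=2r$, and $K=\lceil4r\rceil$. By duplicating constraints, we can make $k$ a large power of two while at most doubling the value. We therefore start from a 2-CSP with soundness $\varepsilon/2$ and a fixed alphabet.

The test of Lemma 2(b) gives an instance of polynomial size with $\delta=\tau/(16r\log_2k)$. Since $k\le n$, this is at least $\gamma_0/\ln n$ for a constant $\gamma_0>0$. An approximation with a smaller slack is also an $(r,\delta)$-approximation, which proves (b).

**(c)** Choose integers $B<D$ with $\delta/\tau<B/D<1/r$. Choose $\theta$ and $K>D$ such that

$$\frac DB(1-\theta)\Big(1-\frac DK\Big)>r.$$

Next, choose an integer $E$ with $(1-1/(8K))^E<\tau-\delta$ and a power of two $L\ge E/(1-\tau)$. Take $\varepsilon$ and $z$ from Lemma 4.

The first period has the cost vector $M(z^1+\dots+z^E)$, where the $z^j$ are independent copies of $z$.

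There is one further period for each tuple $(g_h)_{h\in\mathbb Z_D}$ of groups. It has $D$ scenarios $j\in\mathbb Z_D$ of probability $\tau/D$ each. In scenario $j$, every column of group $g$ has cost

$$k^{-D}\cdot\frac kB\cdot\big|\{h\in\{j,\dots,j+B-1\}:\ g_h=g\}\big|.$$

With the remaining probability $1-\tau$, all columns have cost $k^{1-D}$. The instance has polynomial size.

Suppose that the value is $1$. The $\tau$-quantile of $\bar x$ is $0$ in the first period, since $E/L\le1-\tau$. It is at most $k^{-D}$ in each of the other $k^D$ periods. Thus, $F^\tau(\bar x)\le1$.

Suppose now that the value is at most $\varepsilon$, and let $x\in\Delta_n$. If the significant columns meet at least $k/K$ groups, then Lemma 4(ii) and the choice of $E$ show that the $(\tau-\delta)$-quantile of the first period exceeds $r$.

Otherwise, let $w_g$ be the total weight of the significant columns in group $g$. Consider a tuple and a position $h$. The $B$ scenarios that contain $h$, together with the last scenario, have probability $\tau B/D+1-\tau>1-\tau+\delta$. In all of them, the cost of $x$ is at least $k^{1-D}w_{g_h}/B$. Summing over all tuples gives

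$$F^{\tau-\delta}(x)\ge\frac kB\,\mathbb E\Big[\max_hw_{g_h}\Big]\ge\frac kB\cdot D\cdot\frac{1-\theta}k\Big(1-\frac DK\Big)>r.$$

Here, the expectation is over a uniformly random tuple. The second inequality counts only the tuples in which exactly one position lies in the support of $w$. An $(r,\delta)$-approximation thus distinguishes the two cases.

**(d)** Use the groups as the partition. Take $K=1$, choose $E$ and $L$ as in (c), and use only the cost vector $z^1+\dots+z^E$.

If the value is $1$, then $k\bar x\in X$ and $Q^\tau(k\bar x)=0$. If the value is at most $\varepsilon$, the support of every $x\in\operatorname{conv}X$ meets all groups. Then $\mathbb P(c^\top x=0)\le(7/8)^E<\tau-\delta$, so $Q^{\tau-\delta}(x)>0$. □

The bound in (a) also applies to the time needed to construct any linear relaxation with the guarantee of Theorem 2. Indeed, the minimum of $\Lambda$ over $\Delta_n$ is at most $r$ in the first case of the reduction and greater than $r$ in the second.

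## 7. Conclusion

With nonnegative costs and a small loss in the level and in the value, the convex envelope of a quantile on the orthant is determined by vectors of bounded support. This gives a compact approximation of all valid inequalities on the orthant, as well as approximation schemes for continuous and mixed-integer problems with few quantiles and few constraints. For one quantile over the simplex, the trade-off between accuracy and running time is tight under ETH. For arbitrarily many quantiles over the simplex, the simplest inequality of [5] already gives the best polynomial-time factor unless P = NP.

Two questions remain open. First, Theorem 4 does not allow upper bounds on the variables, and we do not know whether it extends to binary variables under a single covering constraint. Second, we have not tested the relaxation numerically. For every $N$, the proof of Theorem 2 yields valid inequalities with the factor $r=1/(1-e^{-\delta H_N/\tau})$. It would be useful to know whether small values of $N$ already improve on (2) for real maintenance planning instances.
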